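\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\Bl}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pp}{\mathcal{P}^{\perp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\rv}{r_{\mathrm{vol}}}
\newcommand{\ri}{r_{\mathrm{in}}}
\newcommand{\e}{\mathbf{e}}

\title{Sharp depth exponents for $\epsilon$-optimal tokens\\ of the attention flow on the hypersphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the set of initial tokens on $\Sp$ whose action is within $\epsilon$ of the minimum. For the attention flow of depth $T$ and inverse temperature $\beta$, we show that this set has at least the measure of a geodesic ball of radius of order $\sqrt\epsilon\,e^{-\gamma(\beta/(d-1))T}$. Here $\gamma(a)=1$ for $a\le\frac12$ and $\gamma(a)=a+\frac1{4a}$ otherwise. The set also contains a ball of radius of order $\sqrt\epsilon\,e^{-\gamma(\beta)T}$. The Lagrangian need not be convex or separable, and both bounds are attained up to factors independent of $d$, $T$ and small $\epsilon$. When the context itself follows the Transformer dynamics, we identify the optimal exponent for the measure and compute its high-dimensional limit, which has a corner at $\beta/(d-1)=(\sqrt5-1)/2$. We also give a sharp form of Gracyk's radius inequality.
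\end{abstract}

\textbf{AMS MSC Classifications (2020):} 68T07, 49K40, 49K15, 37C60

\tableofcontents

\section{Preliminaries}

Attach to each initial token $p\in\Sp$ a path $x_p$ on the sphere. Call $p$ \emph{$\epsilon$-optimal} if the action $\int_0^TL(t,x_p,\dot x_p)\,dt$ is within $\epsilon$ of its least value. This paper concerns the size of the set $P_\epsilon$ of such tokens, mainly when $x_p$ follows the continuous-depth Transformer of \citet{GLPR}.

The question comes from \citet{Gracyk}. The primary result there, Theorem 4, compares $P_\epsilon$ with a geodesic ball. It assumes $L=F(t,x)+G(t,v)$ with $F$ $\sigma$-strongly convex. It asserts that the measure is positive, and that a ball about the optimum on which the mean excess action is at most $\epsilon$ has radius
\begin{equation}\label{eq:old}
r\le\min\Bigg\{R,\sqrt{\frac{2\epsilon}{\sigma(\sin R/R)^{d-2}\frac{d-1}{d+1}-2M}}\Bigg\}.
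\end{equation}
Here $R$ is a preassigned cap on the radius and $M$ collects remainder terms. Theorem 5 of the same paper is a companion inequality for almost critical tokens of the attention flow. Both statements bound a radius from above. Neither gives a lower bound for the measure in terms of depth, dimension and temperature, and we know of no later work that does.

Several neighboring results should be mentioned. \citet{CAP} bound the Lipschitz constant of one attention layer, and \citet{MBPS} study the low-loss sets of hidden states in trained decoders. The principle that the measure of the points shadowing an orbit is governed by a Jacobian is the volume lemma of \citet{BR}, extended to control systems by \citet{DK}. That lemma requires hyperbolicity, which is not available here. In its place we use the known fact that attention is the gradient of a convex log-sum-exp function, with a covariance matrix as its derivative \citep{Ramsauer}. Our contributions are as follows.

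We prove a sharp, two-sided form of \eqref{eq:old} for the family of paths used to derive it (Theorem 1). Separability, the cap $R$, the third-derivative remainders and the exponentially small factor $(\sin R/R)^{d-2}$ all disappear. This part is elementary.

We prove, as our main result, a lower bound for the measure of $P_\epsilon$ along the attention flow, valid for every context and every smooth Lagrangian (Theorem 2). With $n=d-1$, the measure decays in depth no faster than $e^{-hT}$, where
\[
h=n\quad\text{if }\beta\le n/2,\qquad h=\beta+\frac{n^2}{4\beta}\quad\text{if }\beta\ge n/2.
\]
We also bound the largest ball about the optimum inside $P_\epsilon$.

We show that both bounds are optimal for every $\beta$ and $d$ (Theorem 3). In particular, inscribing a ball about the optimum cannot give the correct measure in general. At $\beta=n$ the best exponent obtainable that way is $n^2+\frac14$, while the true one is $\frac54n$.

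Finally, we treat contexts that are themselves produced by the Transformer (Theorem 4). We express the optimal exponent as a maximum over stationary states. We evaluate it exactly for $\beta\le n/2$, and in the limit $d\to\infty$ for every ratio $\beta/n$. For fixed $d$ and $\beta>n/2$ we do not obtain a closed form.

As in Gracyk's Theorem 5, the context does not change when $p$ is varied.

\section{The attention field and its flow}

Throughout, $d\ge2$, $n=d-1$, $\beta>0$ and $b=1+\beta$. The letters $c,C$ denote positive absolute constants. We write $\Bl$ for the closed unit ball of $\R^d$ and $\Pp_x=I-xx^\top$.

For a probability measure $\mu$ on $\Bl$ and $x\in\R^d$, put
\[
Z(x)=\int e^{\beta\ip xy}d\mu(y),\qquad d\nu_x(y)=Z(x)^{-1}e^{\beta\ip xy}d\mu(y).
\]
Let $m(x)$ and $\Cov(x)$ be the mean and covariance of $\nu_x$. For $x\in\Sp$ define
\[
\X[\mu](x)=\Pp_xm(x),\qquad s(x)=\ip{m(x)}x,\qquad B(x)=\beta\,\Pp_x\Cov(x)\Pp_x .
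\]
A \emph{context} is a weakly continuous curve $\mu(t)$, $0\le t\le T$, of probability measures on $\Bl$. A subscript $t$ means that a quantity is computed from $\mu(t)$. The attention flow is
\begin{equation}\label{eq:flow}
\dot x_p(t)=\X[\mu(t)](x_p(t)),\qquad x_p(0)=p,
\end{equation}
and $\Psi_t(p)=x_p(t)$ is a diffeomorphism of $\Sp$.

\textit{Remark.} Allowing measures on $\Bl$ covers two further models. Tied weights $\mathsf V(t)=\mathsf Q(t)^\top\mathsf K(t)$, continuous in $t$ and of norm at most one, amount to pushing the context forward by $\mathsf V(t)$. Also, the last token of a causally masked prompt of length $N$, with its attention to itself included, solves \eqref{eq:flow} exactly with $\mu(t)\propto e^\beta\delta_0+\sum_{j<N}\delta_{x_j(t)}$. This context does not depend on the last token.

\textbf{Lemma 1.} \textit{Let $\mu$ be a probability measure on $\Bl$, let $\X=\X[\mu]$, and let $x,z\in\Sp$.
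\begin{enumerate}
\item[(i)] The covariant derivative of $\X$ is $B-sI$ on $T_x\Sp$. Moreover $B\succeq0$ and $\|B\|\le\tr B\le\beta(1-s^2)$.
\item[(ii)] We have $\|Dm\|\le\beta$, $\|D^2m\|\le2\beta^2$ and $|s(x)-s(z)|\le b|x-z|$. Along unit speed great circles, $|\X'|\le b$ and $|\X''|\le2b^2$. The functions $\|B\|$ and $n^{-1}\tr B$ are $Cb^2$-Lipschitz on $\Sp$.
\item[(iii)] $\ip{\X(x)-\X(z)}{x-z}\ge-\frac12\big(s(x)+s(z)\big)|x-z|^2$.
\end{enumerate}}

\textit{Proof.} Differentiation gives $Dm=\beta\Cov\succeq0$, and $\tr\Cov\le1-|m|^2$. Since $\X=m-sx$ and $|s|\le|m|$, part (i) follows.

The derivative of $\Cov$ in a unit direction $h$ is $\beta\int(y-m)(y-m)^\top\ip{y-m}h\,d\nu_x$. Its norm is at most $2\beta$, because $|y-m|\le2$ and $\|\Cov\|\le1$. Along a unit speed great circle the first two derivatives of $\Pp_x$ have norms $1$ and $2$. The product rule now gives $|\X'|\le1+\beta$, $|\X''|\le2+3\beta+2\beta^2$ and $\|B'\|\le2\beta+2\beta^2$. Part (ii) follows.

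The left side of (iii) equals the right side plus $\ip{m(x)-m(z)}{x-z}$, which is nonnegative since $Dm\succeq0$ on $\R^d$. \hfill$\square$

\section{Geometric and Lagrangian background}

Let $d_g$ be the geodesic distance and $\Sigma_r(p)$ the closed geodesic ball. Let $\mathcal H^n$ be the surface measure on $\Sp$ and $v_n$ the volume of the unit ball of $\R^n$. From $\mathcal H^n(\Sigma_r)=nv_n\int_0^r\sin^{n-1}\theta\,d\theta$, together with $\sin\theta\le\theta$ and $\sin\theta\ge2\theta/\pi$ on $[0,r/2]$, we get
\begin{equation}\label{eq:area}
v_n(r/\pi)^n\le\mathcal H^n(\Sigma_r)\le v_nr^n,\qquad0\le r\le\pi .
\end{equation}

Given a family of paths $x_p$, set
\[
J(p)=\int_0^TL(t,x_p,\dot x_p)\,dt,\qquad P_\epsilon=\Big\{p\in\Sp:J(p)\le\min_{\Sp}J+\epsilon\Big\}.
\]
We measure $P_\epsilon$ by two radii in $[0,\pi]$. The \emph{volume radius} $\rv$ is defined by $\mathcal H^n(\Sigma_{\rv})=\mathcal H^n(P_\epsilon)$. The \emph{inner radius} $\ri$ at a minimizer $p^*$ is the largest $r$ with $\Sigma_r(p^*)\subseteq P_\epsilon$.

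For $K>0$, let $\mathcal L_K$ be the class of continuous Lagrangians on $[0,T]\times\Bl\times\Bl$ whose gradient in $(x,v)$ is continuous, bounded by $K$, and $K$-Lipschitz in $(x,v)$. This domain suffices for \eqref{eq:flow} because $|\X|\le1$. Every smooth Lagrangian lies in some $\mathcal L_K$. Our examples use
\[
L_q(x,v)=\tfrac12|x-q|^2+\tfrac12|v|^2,\qquad q\in\Sp ,
\]
which belongs to $\mathcal L_3$ and is separable and strongly convex.

\section{$\epsilon$-error results for parallel-transported paths}

Inequality \eqref{eq:old} is derived for the paths $x_p(t)=\exp_{x^*(t)}h(t)$, where $h$ is parallel along a $C^1$ path $x^*$ starting at $p^*$. These paths are linear in $p$. Indeed, let $\Omega(t)$ be the orthogonal matrix solving $\dot\Omega=(\dot x^*x^{*\top}-x^*\dot x^{*\top})\Omega$ with $\Omega(0)=I$. It sends $p^*$ to $x^*(t)$ and acts on $T_{p^*}\Sp$ by parallel transport, so
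\begin{equation}\label{eq:parallel}
x_p(t)=\Omega(t)p .
\end{equation}
In this section we use \eqref{eq:parallel} to define $J$ on all of $\R^d$, and we write $\theta=d_g(p,p^*)$.

\textbf{Theorem 1.} \textit{Let $L$ be $C^2$ on $[0,T]\times\R^d\times\R^d$, with $L-\frac\sigma2|x|^2$ convex in $(x,v)$. Let $p^*$ be a critical point of $J|_{\Sp}$, so that $\nabla J(p^*)=\Lambda p^*$ for some $\Lambda\in\R$. Put $k_-=\sigma T-\Lambda$ and $k_+=\max_{\Bl}\|D^2J\|-\Lambda$, and assume $k_->0$. Then $p^*$ is the unique minimizer, and
\begin{equation}\label{eq:caps}
\{p:k_+(1-\cos\theta)\le\epsilon\}\subseteq P_\epsilon\subseteq\{p:k_-(1-\cos\theta)\le\epsilon\}.
\end{equation}
If $z=\epsilon/k_-<1$ and the mean of $J-J(p^*)$ over $\Sigma_r(p^*)$, $0<r\le\pi$, is at most $\epsilon$, then
\begin{equation}\label{eq:radius}
1-\cos r\le z+\frac{z(2-z)}{n(1-z)} .
\end{equation}}

\textit{Remark.} As $z\to0$, inequality \eqref{eq:radius} gives, uniformly in $d$,
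\[
r^2\le(1+O(z))\,\frac{2\epsilon}{k_-\frac{d-1}{d+1}} .
\]
For $L=L_q$ and $x^*\equiv q$ we have $J=T(1-\cos\theta)$ and $k_\pm=T$, so both inclusions in \eqref{eq:caps} are equalities. The mean of $1-\cos\theta$ over a small ball is asymptotic to $\frac{d-1}{d+1}\frac{r^2}2$, so the displayed constant is attained too.

\textit{Remark.} In the setting of \eqref{eq:old}, the path $x^*$ satisfies $L_x-\frac d{dt}L_v=\lambda(t)x^*$ and the boundary term $[\ip{L_v}{x_p-x^*}]_0^T$ is nonnegative. Integration by parts then gives $\ip{\nabla J(p^*)}{p-p^*}\ge-(1-\cos\theta)\int_0^T\lambda\,dt$. Hence $p^*$ is critical and $\Lambda\le\int_0^T\lambda\,dt$. The derivation of \eqref{eq:old} normalizes time, which corresponds to $T=1$, and has $2M\ge\|\lambda\|_\infty$. Thus $k_-\ge\sigma-2M$. That derivation also uses positivity of $\partial_v^2L$, which we have stated as convexity in $v$.

\textit{Proof.} Since $|\Omega(t)p|=|p|$, the function $J(p)-\frac{\sigma T}2|p|^2$ is convex on $\R^d$. On the sphere, $\frac12|p-p^*|^2=-\ip{p^*}{p-p^*}=1-\cos\theta$. Taylor's formula along the chord therefore gives
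\[
k_-(1-\cos\theta)\le J(p)-J(p^*)\le k_+(1-\cos\theta),
\]
which proves the first claims.

Let $\E$ denote the mean over $\Sigma_r(p^*)$. The hypothesis gives $u:=\E\cos\theta\ge1-z>0$. The function $(\cos\theta-\cos r)\sin^n\theta$ vanishes at $0$ and at $r$. Integrating its derivative yields
\[
nu\cos r=(n+1)\E\cos^2\theta-1\ge(n+1)u^2-1 .
\]
Thus $\cos r\ge u-(1-u^2)/(nu)$. The right side increases with $u$, and $u=1-z$ gives \eqref{eq:radius}. \hfill$\square$

\section{$\epsilon$-ball results along the attention flow}

From now on $x_p$ solves \eqref{eq:flow}. Define
\[
\gamma(\kappa)=\max_{|s|\le1}\big(\kappa(1-s^2)-s\big)=
\begin{cases}1,&0\le\kappa\le\frac12,\\[2pt]\kappa+\dfrac1{4\kappa},&\kappa\ge\frac12.\end{cases}
\]

\textbf{Theorem 2.} \textit{There is an absolute constant $c>0$ with the following property. Take any $T,\epsilon>0$, any context, any $L\in\mathcal L_K$ and any minimizer $p^*$ of $J$. Put $\rho=\min\{1,\sqrt{\epsilon/K}\}$. Then
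\begin{equation}\label{eq:main}
\rv\ge\frac{c\rho}{b^3}\,e^{-\gamma(\beta/n)T},\qquad\ri\ge\frac{c\rho}{b^3}\,e^{-\gamma(\beta)T}.
\end{equation}
More precisely, let $s^*(t)$ and $B^*(t)$ be the values of $s_t$ and $B_t$ at $x^*(t)=x_{p^*}(t)$, and set
\[
w(t)=\exp\Big(-\int_0^ts^*\Big),\qquad D=1+\int_0^Tw\,dt .
\]
Then
\begin{equation}\label{eq:fine}
\rv\ge\frac{c\rho}{b^2D}\exp\Big(-\frac1n\int_0^T\tr B^*dt\Big),\qquad
\ri\ge\frac{c\rho}{b^2D}\exp\Big(-\int_0^T\|B^*\|\,dt\Big).
\end{equation}}

\textit{Remark.} Nothing is assumed about convexity, separability, uniqueness of the minimizer or smallness of $\epsilon$. For $\beta\le n/2$ the volume radius decays no faster than $e^{-T}$, although the Lipschitz constant of the field can be of order $\beta$.

\textit{Proof.} We pull back a small ball at the final time. Lemma 1(iii) keeps the resulting paths close to $x^*$ at all earlier times, and the adjoint equation shows that they are $\epsilon$-optimal.

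Since $|\dot w|\le w$ and $w(0)=1$, we have $w\le D$. For a small absolute constant $c_0\le1$, put
\[
r=\frac{c_0\rho}{b^2D},\qquad E=\Psi_T^{-1}\big(\Sigma_{rw(T)}(x^*(T))\big).
\]
Note that $rw(T)\le1$. Write $\eta=x_p-x^*$.

\emph{Step 1: paths from $E$ stay close to $x^*$.} Let $p\in E\setminus\{p^*\}$, so that $\eta$ never vanishes. By Lemma 1(ii) and (iii),
\[
\frac d{dt}\log|\eta|\ge-s^*-\frac b2|\eta|,\qquad\text{hence}\qquad\frac d{dt}\frac w{|\eta|}\le\frac b2w .
\]
Integrating from $t$ to $T$ gives $w(t)/|\eta(t)|\ge1/r-bD/2\ge1/(2r)$. Therefore
\begin{equation}\label{eq:trap}
|\eta(t)|\le2rw(t)\qquad\text{for all }p\in E,\ 0\le t\le T .
\end{equation}

\emph{Step 2: expansion of the action.} In this step $p\in\Sp$ is arbitrary. Abbreviate $\Pp=\Pp_{x^*(t)}$ and let $\xi=\Pp x_p$. Then $\ip{x_p}{x^*}=1-\frac12|\eta|^2$ and $\eta=\xi-\frac12|\eta|^2x^*$. Differentiating $\xi=x_p-\ip{x_p}{x^*}x^*$ and projecting gives
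\[
\Pp\dot\xi=\Pp\big(m_t(x_p)-m_t(x^*)\big)+\tfrac12|\eta|^2\Pp m_t(x^*)-s_t(x_p)\xi .
\]
By Lemma 1(ii), this means that
\begin{equation}\label{eq:lin}
\Pp\dot\xi=(B^*-s^*)\xi+\mathcal R,\qquad|\mathcal R|\le Cb^2|\eta|^2 .
\end{equation}

Let $\ell_t(x)=L(t,x,\X[\mu(t)](x))$, and let $\nabla\ell^*$ be its spherical gradient at $x^*(t)$. By Lemma 1(ii), the derivative of $\ell_t$ along a unit speed great circle is bounded by $2Kb$ and is $5Kb^2$-Lipschitz. If $x_p=\exp_{x^*}h$ with $|h|\le\pi$, then $|h|\le\frac\pi2|\eta|$ and $|h-\xi|\le C|\eta|^2$. Hence
\begin{equation}\label{eq:ell}
|\ell_t(x_p)-\ell_t(x^*)-\ip{\nabla\ell^*}\xi|\le CKb^2|\eta|^2 .
\end{equation}

Define the adjoint state $\lambda(t)\in T_{x^*(t)}\Sp$ by
\[
\Pp\dot\lambda=-(B^*-s^*)\lambda-\nabla\ell^*,\qquad\lambda(T)=0 .
\]
Since $B^*$ is symmetric, \eqref{eq:lin} gives $\frac d{dt}\ip\lambda\xi=-\ip{\nabla\ell^*}\xi+\ip\lambda{\mathcal R}$. Integrating and using \eqref{eq:ell}, we obtain
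\begin{equation}\label{eq:expand}
\big|J(p)-J(p^*)-\ip{\lambda(0)}{\xi(0)}\big|\le Cb^2\int_0^T(K+|\lambda|)\,|\eta|^2dt .
\end{equation}
The right side is $O(|p-p^*|^2)$ as $p\to p^*$. Since $p^*$ is a minimizer, it follows that $\lambda(0)=0$.

\emph{Step 3: $E\subseteq P_\epsilon$.} We can now estimate $\lambda$ forward in time, where the sign of $B^*$ is favorable. We have
\[
\Pp\frac d{dt}(w\lambda)=-B^*w\lambda-w\nabla\ell^* .
\]
As $B^*\succeq0$ and $\lambda(0)=0$, this gives $w|\lambda|\le2KbD$. Inserting this bound, \eqref{eq:trap} and $w\le D$ into \eqref{eq:expand}, we find for $p\in E$ that
\[
J(p)-J(p^*)\le Cb^2r^2\int_0^T(KD+2KbD)\,w\,dt\le CKb^3D^2r^2\le Cc_0^2\,\epsilon .
\]
For small $c_0$ this is at most $\epsilon$.

\emph{Step 4: the size of $E$.} Let $p\in E$. By \eqref{eq:trap} and Lemma 1(ii), the time integrals of $s_t$, $\|B_t\|$ and $n^{-1}\tr B_t$ along $x_p$ differ from those along $x^*$ by at most $Cb^2rD$. This is at most $\frac12$ for small $c_0$. Liouville's formula and the variational equation, with Lemma 1(i), now give on $E$
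\[
(\det D\Psi_T)^{1/n}\le w(T)\exp\Big(1+\frac1n\int_0^T\tr B^*\Big),\qquad
\|D\Psi_T\|\le w(T)\exp\Big(1+\int_0^T\|B^*\|\Big).
\]
The set $\Psi_T(E)$ is a ball of radius $rw(T)$. By the change of variables formula and \eqref{eq:area},
\[
v_n\rv^n\ge\mathcal H^n(E)\ge v_n\Big(\frac r{\pi e}\Big)^n\exp\Big(-\int_0^T\tr B^*\Big).
\]
This is the first half of \eqref{eq:fine}.

For the second half, take a shortest geodesic from $p^*$ to $\partial E$. It lies in $E$, and its image under $\Psi_T$ has length at least $rw(T)$. Its own length is therefore at least $r\exp(-1-\int_0^T\|B^*\|)$.

\emph{Step 5: the uniform bounds.} Take $\kappa=\beta/n$ for $\rv$ and $\kappa=\beta$ for $\ri$. By Lemma 1(i), the corresponding rate in \eqref{eq:fine}, namely $n^{-1}\tr B^*$ or $\|B^*\|$, is at most $\kappa(1-s^{*2})$. By the definition of $\gamma$,
\[
w(t)\exp\Big(\int_0^T\kappa(1-s^{*2})\Big)\le e^{\gamma(\kappa)t+\kappa(T-t)} .
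\]
Since $\gamma(\kappa)-\kappa\ge\min\{\frac12,\frac1{4\kappa}\}$, integration in $t$ yields
\[
D\exp\Big(\int_0^T\kappa(1-s^{*2})\Big)\le\Big(1+\frac1{\gamma(\kappa)-\kappa}\Big)e^{\gamma(\kappa)T}\le4b\,e^{\gamma(\kappa)T}.
\]
Thus \eqref{eq:fine} implies \eqref{eq:main}, after decreasing $c$. \hfill$\square$

\section{Optimality of the two exponents}

\textbf{Theorem 3.} \textit{For every $d\ge2$, $\beta>0$ and $q\in\Sp$ there are two time-independent contexts, supported on $\Sp$, with the following property. For $L=L_q$, all $T\ge1$ and all $0<\epsilon\le cb^{-5}$, the token $q$ is the unique minimizer, and
\[
\rv\le C\sqrt{b\epsilon}\,e^{-\gamma(\beta/n)T}\quad\text{in the first context},\qquad
\ri\le C\sqrt{b\epsilon}\,e^{-\gamma(\beta)T}\quad\text{in the second}.
\]}

\textit{Remark.} So the radii in \eqref{eq:main} are optimal up to a factor $Cb^{7/2}$, even among separable, strongly convex Lagrangians.

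\textit{Proof.} Let $k=n$ for the first context and $k=1$ for the second. Put $\kappa=\beta/k$ and $\delta=\min\{1,\frac1{2\kappa}\}$. Choose a $k$-dimensional subspace $W\subseteq q^\perp$. Let $\mu$ be the law of $-\delta q+\sqrt{1-\delta^2}\,\omega$, where $\omega$ is uniform on the unit sphere of $W$.

Then $\nu_{\pm q}=\mu$ and $m(\pm q)=-\delta q$, so $\pm q$ are fixed by the flow. In particular $J(q)=0$, while $J>0$ elsewhere. On $W$, the derivative $B-sI$ at $q$ is multiplication by
\[
\kappa(1-\delta^2)+\delta=\gamma(\kappa)=:\gamma\ge1 .
\]

Let $h\in W$ be a unit vector. The measure $\mu$ is invariant under the reflection that fixes $\operatorname{span}(q,h)$ and negates its orthogonal complement. Hence the half circle $\cos\theta\,q+\sin\theta\,h$, $0<\theta<\pi$, is invariant under the flow. On it the flow reads $\dot\theta=f(\theta)$, with $f(0)=0$ and $f'(0)=\gamma$. Lemma 1(ii) gives $|f'|\le b$ and $|f''|\le3b^2$, so
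\[
|f(\theta)|\le b\theta,\qquad f(\theta)\ge\gamma\theta-2b^2\theta^2 .
\]

Suppose that $p\in P_\epsilon$ lies on this half circle. The first inequality gives $\theta(t)\ge\theta(T)/e$ on $[T-1/b,T]$. Hence
\[
\epsilon\ge\int_0^T(1-\cos\theta)\,dt\ge\frac{2\,\theta(T)^2}{\pi^2e^2b}.
\]
For small $c$ we conclude that $\theta(T)\le C\sqrt{b\epsilon}\le1/(4b^2)$. The second inequality gives $\frac d{dt}\theta^{-1}\le-\gamma\theta^{-1}+2b^2$, and so
\[
\frac1{\theta(T)}\le\frac{e^{-\gamma T}}{\theta(0)}+2b^2\le\frac{e^{-\gamma T}}{\theta(0)}+\frac1{2\theta(T)} .
\]
Therefore $\theta(0)\le2\theta(T)e^{-\gamma T}\le C\sqrt{b\epsilon}\,e^{-\gamma T}$. For $k=1$ this bounds $\ri$. For $k=n$ the half circles cover $\Sp\setminus\{\pm q\}$, so it bounds $\rv$. \hfill$\square$

\section{Contexts generated by the Transformer}

The contexts of Theorem 3 are held in place from outside. Call a context \emph{self-consistent} if it is supported on $\Sp$ and $\mu(t)=(\Psi_t)_\sharp\mu(0)$. This is the continuity equation of \citet{GLPR}, and it includes the empirical measure of every finite prompt. Fix $\epsilon>0$. Let $\varrho(T)$ be the infimum of $\rv$ over all self-consistent contexts on $[0,T]$ and all $L\in\mathcal L_3$.

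An \emph{equilibrium pair} $(\mu,q)$ consists of a probability measure $\mu$ on $\Sp$ and a point $q\in\Sp$ such that $\X[\mu]$ vanishes on $\operatorname{supp}\mu\cup\{q\}$. For such a pair we write
\[
s=s(q),\qquad\tau=\int|\Pp_qy|^2d\nu_q(y).
\]
Since $\Pp_qm(q)=0$, we have $\tr B(q)=\beta\tau$.

Let $g=(\sqrt5-1)/2$, so that $g^2+g=1$, and define
\[
\gamma_*(a)=\max_{\delta\in[0,g]\cup\{1\}}\big(a(1-\delta^2)+\delta\big)=
\begin{cases}
1,&0\le a\le g,\\
g(1+a),&g\le a\le\frac1{2g},\\
a+\frac1{4a},&a\ge\frac1{2g}.
\end{cases}
\]

\textbf{Theorem 4.} \textit{Let $a=\beta/n$. The limit $\Gamma(\beta,d)=-\lim_{T\to\infty}T^{-1}\log\varrho(T)$ exists and does not depend on $\epsilon$. It is given by
\begin{equation}\label{eq:var}
\Gamma(\beta,d)=\max\{a\tau-s:(\mu,q)\text{ is an equilibrium pair}\},
\end{equation}
and it satisfies
\begin{equation}\label{eq:Gbounds}
\max\{1,a\}\le\Gamma(\beta,d)\le\min\{\gamma(a),\,\gamma_*(a)+1/\beta\}.
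\end{equation}
In particular $\Gamma=1$ whenever $\beta\le n/2$. If $d\to\infty$ and $\beta/n\to a_\infty\in[0,\infty)$, then $\Gamma(\beta,d)\to\gamma_*(a_\infty)$.}

\textit{Remark.} In the high-dimensional limit, self-consistency thus lowers the exponent of Theorem 2 exactly when $\frac12<a_\infty<\frac1{2g}$.

The proof uses two lemmas on equilibrium pairs. It is known that a stationary measure supported in a cap smaller than a hemisphere is a point mass \citep{CLPR}. The first lemma is a constraint of the same kind on $\nu_q$, with no hypothesis on the support. The second shows that the constant $g$ in it is the correct one.

\textbf{Lemma 2.} \textit{In every dimension, every equilibrium pair satisfies $g\tau-s\le1+1/\beta$.}

\textbf{Lemma 3.} \textit{There is a dense set of $\delta\in(0,g)$ with the following property. For all large $\beta$ there is an equilibrium pair on $\mathbb S^3$, and these pairs satisfy $s\to-\delta$ and $\tau\to1-\delta^2$ as $\beta\to\infty$.}

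Lemma 3 is proved in Appendix \ref{app}.

\textit{Proof of Lemma 2.} Let $y,z$ be independent with law $\nu_q$. Write $u(y)=-\ip qy$ and $y^\perp=\Pp_qy$. Then $\E y^\perp=0$, $\E u=-s$ and $\tau=\E(1-u^2)$. Put
\[
U=u(y)+u(z),\qquad H=1-\ip yz\ge0 .
\]
Stationarity gives $\iint e^{\beta\ip yz}\ip{\Pp_yz}q\,d\mu(y)\,d\mu(z)=0$. We have $\ip{\Pp_yz+\Pp_zy}q=-UH$ and $d\mu\propto e^{\beta u}d\nu_q$. Symmetrizing in $y$ and $z$ therefore gives $\E[e^{\beta(U-H)}UH]=0$. Write $U=U^+-U^-$. Since $te^{-\beta t}\le1/\beta$,
\[
\E\big[e^{\beta(U-H)}U^+H\big]=\E\big[U^-e^{-\beta U^-}\,He^{-\beta H}\big]\le\beta^{-2}.
\]
Next, $U^2\le|y+z|^2=4-2H$. So $U\ge2g$ implies $H\le2-2g^2=2g\le U$. It follows that
\begin{equation}\label{eq:pairs}
\E[(U-2g)^+H]\le\beta^{-2}.
\end{equation}

Let $H_0=|y^\perp||z^\perp|-\ip{y^\perp}{z^\perp}$. By Cauchy--Schwarz, $0\le H_0\le H$. Put $I=\E[(u(y)-g)|y^\perp|]$. Independence, $\E y^\perp=0$ and \eqref{eq:pairs} give
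\[
2I\,\E|y^\perp|=\E[(U-2g)H_0]\le\beta^{-2}.
\]
Since $I\le\E|y^\perp|$, we conclude that $I\le1/\beta$.

Finally let $k=\sqrt{(1-g)/(1+g)}$. The quantity $(1-u)-k\sqrt{1-u^2}$ is nonnegative on $[-1,g]$ and nonpositive on $[g,1]$. Hence
\[
g(1-u^2)+u-1=g(1-u)(u-g)\le gk\,(u-g)\sqrt{1-u^2}.
\]
Taking expectations gives $g\tau-s-1\le gkI\le1/\beta$. \hfill$\square$

\textit{Proof of Theorem 4.} Consider the compact space of pairs $(\mu,x)$, where $\mu$ is a probability measure on $\Sp$ and $x\in\Sp$. On it define the continuous functions
\[
\mathcal F(\mu,x)=n^{-1}\tr B(x)+\max\{-s(x),0\},\qquad
\mathcal D(\mu,x)=\int|\X[\mu]|^2d\mu+|\X[\mu](x)|^2 .
\]
The zero set of $\mathcal D$ is the set of equilibrium pairs. So the maximum in \eqref{eq:var} is attained; call it $\Gamma_0$.

The pair $(\delta_{-q},q)$ has $a\tau-s=1$. For a unit vector $h\perp q$, the pair $(\frac12(\delta_h+\delta_{-h}),q)$ has $a\tau-s=a$. Thus $\Gamma_0\ge\max\{1,a\}$. An equilibrium pair has $\mathcal F=a\tau-s$ if $s\le0$, and $\mathcal F=a\tau\le a$ otherwise. Hence $\mathcal F\le\Gamma_0$ on $\{\mathcal D=0\}$. By compactness, for each $\alpha>0$ there is $C_\alpha$, depending also on $\beta$ and $d$, such that
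\begin{equation}\label{eq:compact}
\mathcal F\le\Gamma_0+\alpha+C_\alpha\mathcal D\qquad\text{everywhere}.
\end{equation}

\emph{Lower bound for $\varrho(T)$.} Along a self-consistent context, direct differentiation gives the energy identity of \citet{GLPR}:
\[
\frac d{dt}\iint e^{\beta\ip yz}d\mu(t,y)\,d\mu(t,z)=2\beta\int Z_t\,|\X[\mu(t)]|^2d\mu(t).
\]
Since $e^{-\beta}\le Z_t\le e^\beta$ on the sphere, we get $\int_0^T\!\int|\X[\mu(t)]|^2d\mu(t)\,dt\le e^{2\beta}/(2\beta)$. Along the optimal path,
\[
\frac1\beta\frac d{dt}\log Z_t(x^*)=|\dot x^*|^2+\int\ip{x^*}{\X[\mu(t)](y)}\,d\nu_{t,x^*}(y),
\]
and $\nu_{t,x^*}\le e^{2\beta}\mu(t)$. By Cauchy--Schwarz, $\int_0^T|\dot x^*|^2dt\le2+e^{3\beta}\sqrt{T/(2\beta)}$.

Thus $\int_0^T\mathcal D(\mu(t),x^*)\,dt=o(T)$, uniformly in the context and the Lagrangian. By \eqref{eq:compact}, $\int_0^T\mathcal F(\mu(t),x^*)\,dt\le\Gamma_0T+o(T)$, again uniformly. In Theorem 2 we have $D\le(1+T)\exp\int_0^T\max\{-s^*,0\}\,dt$. So \eqref{eq:fine} gives
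\[
\rv\ge\frac{c\rho}{b^2(1+T)}\exp\Big(-\int_0^T\mathcal F(\mu(t),x^*)\,dt\Big),
\]
and therefore $\varrho(T)\ge e^{-\Gamma_0T-o(T)}$.

\emph{Upper bound for $\varrho(T)$.} Let $(\mu,q)$ attain $\Gamma_0$. The constant context $\mu$ is self-consistent. Take $L=L_q$, so that $J(q)=0$. Every $p\in P_\epsilon$ satisfies $\int_0^T|x_p-q|^2dt\le2\epsilon$, and hence $\int_0^T|x_p-q|\,dt\le\sqrt{2\epsilon T}$. By Liouville's formula and Lemma 1,
\[
(\det D\Psi_T)^{1/n}\ge\exp\big(\Gamma_0T-Cb^2\sqrt{\epsilon T}\big)\qquad\text{on }P_\epsilon .
\]
Since $\Psi_T$ is injective, \eqref{eq:area} gives $\rv\le\pi^2\exp(-\Gamma_0T+Cb^2\sqrt{\epsilon T})$. This proves that the limit exists and equals $\Gamma_0$.

\emph{Evaluation.} Since $\tau\le1-s^2$, every equilibrium pair satisfies $\kappa\tau-s\le\gamma(\kappa)$ for all $\kappa\ge0$. We claim that also
\[
\kappa\tau-s\le\gamma_*(\kappa)+1/\beta\qquad\text{for all }\kappa\ge0 .
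\]
For $\kappa\ge\frac1{2g}$ this holds because $\gamma=\gamma_*$ there. For $\kappa\le g$ it follows from Lemma 2. On the interval between, both sides are affine in $\kappa$, so it follows from the two endpoints. Taking $\kappa=a$ completes the proof of \eqref{eq:Gbounds}.

Now let $d\to\infty$ and $\beta/n\to a_\infty$. If $a_\infty=0$, then eventually $\Gamma=1=\gamma_*(0)$. Otherwise $\beta\to\infty$, and \eqref{eq:Gbounds} gives $\limsup\Gamma\le\gamma_*(a_\infty)$. An equilibrium pair on $\mathbb S^3$ remains one under the inclusion $\R^4\subseteq\R^d$, with the same $s$ and $\tau$. Lemma 3 and \eqref{eq:var} therefore give $\liminf\Gamma\ge a_\infty(1-\delta^2)+\delta$ for a dense set of $\delta\in(0,g)$. Together with $\Gamma\ge1$, this yields $\liminf\Gamma\ge\gamma_*(a_\infty)$. \hfill$\square$

\begin{thebibliography}{10}

\bibitem[Baryshnikov et al.(2011)]{BBK}
Y.~Baryshnikov, P.~Bubenik and M.~Kahle. Min-type Morse theory for configuration spaces of hard spheres. arXiv:1108.3061, 2011.

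\bibitem[Bowen and Ruelle(1975)]{BR}
R.~Bowen and D.~Ruelle. The ergodic theory of Axiom A flows. \emph{Invent. Math.} 29:181--202, 1975.

\bibitem[Castin et al.(2024)]{CAP}
V.~Castin, P.~Ablin and G.~Peyr\'e. How smooth is attention? \emph{ICML}, 2024. arXiv:2312.14820.

\bibitem[Chen et al.(2025)]{CLPR}
S.~Chen, Z.~Lin, Y.~Polyanskiy and P.~Rigollet. Quantitative clustering in mean-field transformer models. arXiv:2504.14697, 2025.

\bibitem[Da Silva and Kawan(2014)]{DK}
A.~Da Silva and C.~Kawan. Invariance entropy of hyperbolic control sets. arXiv:1408.2416, 2014.

\bibitem[Geshkovski et al.(2023)]{GLPR}
B.~Geshkovski, C.~Letrouit, Y.~Polyanskiy and P.~Rigollet. A mathematical perspective on Transformers. arXiv:2312.10794, 2023.

\bibitem[Gracyk(2025)]{Gracyk}
A.~Gracyk. Inexact calculus of variations on the hyperspherical tangent bundle with connections to the attention mechanism. arXiv:2507.15431, 2025.

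\bibitem[Kusner et al.(2016)]{KKLS}
R.~Kusner, W.~Kusner, J.~C. Lagarias and S.~Shlosman. Configuration spaces of equal spheres touching a given sphere: the twelve spheres problem. arXiv:1611.10297, 2016.

\bibitem[Mudarisov et al.(2026)]{MBPS}
T.~Mudarisov, M.~Burtsev, T.~Petrova and R.~State. Predictive geometry of hidden trajectories in Transformers. arXiv:2609.37717, 2026.

\bibitem[Ramsauer et al.(2021)]{Ramsauer}
H.~Ramsauer et al. Hopfield networks is all you need. \emph{ICLR}, 2021. arXiv:2008.02217.

\end{thebibliography}

\appendix

\section{Construction of the extremal equilibria}\label{app}

We prove Lemma 3. A finitely supported measure $\mu\propto\sum_ye^{\beta w_y}\delta_y$ is stationary exactly when
\begin{equation}\label{eq:balance}
\sum_{z\ne y}\omega_{yz}\,\Pp_yz=0\quad\text{for every atom }y,\qquad
\omega_{yz}=e^{\beta(\ip yz+w_y+w_z)} .
\end{equation}
We first build a configuration with $\ip yz+w_y+w_z\le0$ for all $y\ne z$, and call the pairs with equality \emph{contacts}. We then balance the contacts by positive stresses, and finally perturb to large finite $\beta$. Balanced stresses on a contact graph are a standard device for hard spheres \citep{BBK,KKLS}. Our configuration consists of two heavy atoms held apart by a cage of light atoms near the equator $q^\perp$.

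\emph{Step 1: the configuration.} Let $q,\e_1,\e_2,\e_3$ be an orthonormal basis of $\R^4$, and put
\begin{align*}
y(\phi,\psi,\vartheta)&=\sin\phi\,\e_1+\cos\phi\,\big(\sin\psi\,q+\cos\psi\,(\cos\vartheta\,\e_2+\sin\vartheta\,\e_3)\big),\\
h_\pm&=-\delta q\pm\sqrt{1-\delta^2}\,\e_1 .
\end{align*}
Fix $\delta_0\in(0,g)$, and define $\phi_0\in(0,\pi/2)$ by $\sin\phi_0=\delta_0^2/\sqrt{1-\delta_0^2}$. For a large integer $N$ let $\alpha=\phi_0/N$. Let $M$ be the largest integer with $\cos\phi_0\sin(\pi/M)>\sin(\alpha/2)$, and define $\psi_0\in(0,\pi/2)$ by
\begin{equation}\label{eq:spacing}
\cos\phi_0\cos\psi_0\sin(\pi/M)=\sin(\alpha/2).
\end{equation}
As $N\to\infty$ we have $M\to\infty$. Maximality of $M$ gives $\cos\psi_0\ge\sin\frac\pi{M+1}/\sin\frac\pi M$, so $\psi_0\to0$.

The heavy atoms are $h_\pm$. The light atoms are
\[
y(j\alpha,\psi_{|j|},2\pi l/M),\qquad|j|\le N,\quad l\in\mathbb Z/M\mathbb Z .
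\]
In the \emph{reference configuration}, all $\psi_j$ equal $\psi_0$, and $\delta$ is the root $\delta_N\in(0,1)$ of
\[
Q=\sqrt{1-\delta^2}\,\sin\phi_0-\delta\cos\phi_0\sin\psi_N+\cos^2\phi_0\cos^2\psi_N\sin^2(\pi/M)-\delta^2 .
\]
We have $\partial_\delta Q<0$ on $(0,1)$, and $Q\to\sqrt{1-\delta^2}\sin\phi_0-\delta^2$ as $N\to\infty$. So this root exists for large $N$, and $\delta_N\to\delta_0$. The reference weights are $w=\frac12-\delta_N^2$ for the heavy atoms and $w=-\frac12\cos\alpha$ for the light ones.

Because $\delta_0+\delta_0^2<1$, all large $N$ satisfy $\frac12-\delta_N-\delta_N^2>\sin\psi_0-\frac12\cos\alpha$. Consequently
\begin{equation}\label{eq:dominate}
\ip q{h_\pm}+w_{h_\pm}>\ip qy+w_y\qquad\text{for every light atom }y .
\end{equation}
Fix such an $N$, with $M\ge3$. We prove the lemma for $\delta=\delta_N$. This suffices, since $\delta_0$ is arbitrary and $N$ can be arbitrarily large.

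\emph{Step 2: the contacts.} In the reference configuration two light atoms have inner product
\[
\cos(\phi-\phi')-2\cos\phi\cos\phi'\cos^2\psi_0\,\sin^2\frac{\vartheta-\vartheta'}2 .
\]
By \eqref{eq:spacing} this is at most $\cos\alpha$ for distinct atoms. Next, for a light atom $y$, the quantity $\ip{h_+}y=\sqrt{1-\delta^2}\sin\phi-\delta\cos\phi\sin\psi_0$ has its maximum on $[-\phi_0,\phi_0]$ only at $\phi_0$. There $\ip{h_+}y+w_{h_+}+w_y=Q=0$. Lastly, $\ip{h_+}{h_-}=2\delta^2-1$.

Hence $\ip yz+w_y+w_z\le0$ for all $y\ne z$. The contacts are exactly the following, and we give each class a single stress:
\begin{itemize}
\item light atoms with the same $l$ and with indices $j-1,j$ or $-(j-1),-j$ (stress $t_j$, $1\le j\le N$);
\item adjacent vertices in either of the two polygons $j=\pm N$ (stress $t_{\rm ring}$);
\item $h_\pm$ together with a vertex of the polygon $j=\pm N$ (stress $t_{\rm link}$);
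\item the pair $h_+,h_-$ (stress $t_{\rm pair}$).
\end{itemize}

\emph{Step 3: a nondegenerate balance.} For all values of the parameters, the configuration is invariant under $\e_1\mapsto-\e_1$ and under the dihedral group of the $M$-gon. For invariant stresses it is enough to balance the forces at $h_+$ and at $z_j=y(j\alpha,\psi_j,0)$, $0\le j\le N$. Each force is fixed by the stabilizer of its atom. So the force at $z_j$, $j\ge1$, has two components, along the unit vectors in the directions $\partial_\phi$ and $\partial_\psi$. The force at $z_0$ has only the second of these. The force at $h_+$ is parallel to $\sqrt{1-\delta^2}\,q+\delta\e_1$.

Fix $\psi_0$ and $t_1=1$, and take as unknown
\[
\zeta=(\psi_1,\dots,\psi_N,\ t_2,\dots,t_N,\ \delta,\ t_{\rm ring},t_{\rm link},t_{\rm pair})\in\R^{2N+3}.
\]
Let $G(\zeta)\in\R^{2N+3}$ consist of $Q$ and the $2N+2$ components of the contact forces $\sum_zt_{yz}\Pp_yz$. The map $G$ is smooth and does not involve $\beta$.

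We evaluate the forces in the reference configuration. At $z_j$, the neighbors with indices $j\pm1$ pull with components $(\pm\sin\alpha,0)$. So the choice $t_j=1$ for all $j$ balances $z_0,\dots,z_{N-1}$. At $z_N$, the two neighbors in the polygon together pull along a positive multiple of
\[
(\sin\phi_0\cos\psi_0,\ \sin\psi_0),
\]
while $h_+$ pulls along
\[
\big(\sqrt{1-\delta^2}\cos\phi_0+\delta\sin\phi_0\sin\psi_0,\ -\delta\cos\psi_0\big).
\]
These vectors lie in the open first and fourth quadrants. They are therefore independent, and there are $t_{\rm ring},t_{\rm link}>0$ that cancel $(-\sin\alpha,0)$. The force at $h_+$ is
\[
-2\delta\sqrt{1-\delta^2}\;t_{\rm pair}+M\big(\sqrt{1-\delta^2}\cos\phi_0\sin\psi_0+\delta\sin\phi_0\big)\,t_{\rm link},
\]
which vanishes for some $t_{\rm pair}>0$. We have found $\zeta_0$ with $G(\zeta_0)=0$ and all stresses positive.

To see that $DG(\zeta_0)$ is invertible, match equations with unknowns in the order
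\[
(z_0;\psi_1),\quad(z_j;\psi_{j+1},t_{j+1})_{j=1,\dots,N-1},\quad(Q;\delta),\quad(z_N;t_{\rm ring},t_{\rm link}),\quad(h_+;t_{\rm pair}).
\]
Each equation involves only its own unknowns and earlier ones, so $DG(\zeta_0)$ is block triangular. The first diagonal block is $2\cos\alpha$. The block at $z_j$ has columns $(0,\cos((j+1)\alpha))$ and $(\sin\alpha,0)$. The last three blocks are invertible by the computations above.

\emph{Step 4: finite $\beta$.} For $\zeta$ near $\zeta_0$, define invariant weights $w$ by imposing
\begin{equation}\label{eq:weights}
\ip yz+w_y+w_z=\beta^{-1}\log t_{yz}
\end{equation}
on the classes with stresses $t_{\rm pair},t_{\rm ring},t_N,\dots,t_1$, in this order. Each condition determines one new weight. The weights are continuous in $(\zeta,1/\beta)$, and at $(\zeta_0,0)$ they are the reference weights. For the remaining class, \eqref{eq:weights} is equivalent to
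\[
Q=\frac1{2\beta}\log\frac{t_{\rm link}^2}{t_{\rm pair}\,t_{\rm ring}} .
\]

Choose a small closed ball $\mathcal U$ about $\zeta_0$. By Step 2 and continuity, $\omega_{yz}\to0$ as $\beta\to\infty$ for every pair that is not a contact, uniformly on $\mathcal U$. Define $\mathcal E_\beta:\mathcal U\to\R^{2N+3}$ as follows. Its $Q$-coordinate is the right side of the last display. Its other coordinates are minus the components of the forces $\sum_z\omega_{yz}\Pp_yz$, summed over the pairs that are not contacts. Then $\mathcal E_\beta$ is continuous and tends to $0$ uniformly.

Let $G^{-1}$ be the local inverse with $G^{-1}(0)=\zeta_0$. For large $\beta$, the map $G^{-1}\circ\mathcal E_\beta$ sends $\mathcal U$ into itself. By Brouwer's theorem it has a fixed point $\zeta_\beta$, and $\zeta_\beta\to\zeta_0$. At $\zeta_\beta$ we have $\omega_{yz}=t_{yz}$ on all contacts, and \eqref{eq:balance} holds. So $\mu$ is stationary.

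The vector $m(q)$ is fixed by the symmetry group, so it is parallel to $q$. Thus $(\mu,q)$ is an equilibrium pair. The positions and weights converge to their reference values, so \eqref{eq:dominate} gives $\nu_q(\{h_+,h_-\})\to1$. Therefore $s\to-\delta_N$ and $\tau\to1-\delta_N^2$. \hfill$\square$

\end{document}
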